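# The Rényi orders at which the best-of-n win-rate bound holds

Claude

*Autonomous unpublished manuscript*

## Abstract

Beirami et al. conjectured a bound on the win rate of best-of-n sampling in terms of the Kullback–Leibler divergence. Goyal refuted it at every budget. This note determines how far that refutation extends among Rényi divergences. Use the divergence of order $0<\alpha<\infty$, both for the policy and for the conjectured curve. At an integer budget $n\ge2$, the bound then holds for every finite reference distribution if and only if

$$\frac{n}{n-1}\le\alpha\le\frac{\sqrt2\,(n+1)-1}{n-1}.$$

Outside this window there are counterexamples with arbitrarily small reference probabilities. In particular, the $\chi^2$ version is true exactly for $n=2,3,4$, and the orders valid at all large budgets are $1<\alpha\le\sqrt2$. A further result concerns the Kullback–Leibler divergence when best-of-n is mixed with the reference and compared with the mixture's own curve. For large $n$, counterexamples with arbitrarily small reference probabilities survive a mixing weight $\gamma2^{-n}$ for fixed $\gamma<2e^{-3}$, and disappear for fixed $\gamma>2e^{-3}$.

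## 1 The bound at order α

List the responses $1,\dots,k$ to one prompt in order of strictly increasing reward. Their reference probabilities are $p_i>0$, with cumulative sums $F_0=0,F_1,\dots,F_k=1$. Throughout, the budget $n\ge2$ is an integer. The law of the best of $n$ independent draws and its win rate against a reference draw are

$$q_i=F_i^n-F_{i-1}^n,\qquad W=\sum_i q_i\,\frac{F_{i-1}+F_i}{2}. \tag{1}$$

A tie counts as half a win. One always has $1/2\le W\le w_0$, where $w_0=n/(n+1)$ [1]. For $\alpha>0$, $\alpha\ne1$, the Rényi divergence is

$$D_\alpha=\frac{\log M}{\alpha-1},\qquad M=\sum_i q_i^\alpha p_i^{1-\alpha}.$$

At order one it is the Kullback–Leibler divergence $D_1=\sum_i q_i\log(q_i/p_i)$.

The conjectured curve comes from references without atoms. For such a reference and a real budget $t\ge1$, the quantile of the selected reward has density $tx^{t-1}$ on $[0,1]$. The win rate is $w=t/(t+1)$, so $t=w/(1-w)$. The divergence of this density from the uniform density is

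$$\ell_\alpha(w)=\frac{\log\Lambda(w)}{\alpha-1},\qquad \Lambda(w)=\frac{t^\alpha}{\alpha(t-1)+1},\qquad \ell_1(w)=\log t-1+\frac1t. \tag{2}$$

Each $\ell_\alpha$ increases strictly from $0$ to $\infty$ on $[1/2,1)$. The *bound at order $\alpha$* is

$$W\le\ell_\alpha^{-1}(D_\alpha),\qquad\text{equivalently}\qquad \ell_\alpha(W)\le D_\alpha. \tag{3}$$

It says that atoms never give best-of-n a better tradeoff than the atomless curve. Order one is Conjecture 7.2 of Beirami et al. [1]. Goyal [2, Theorem 2] proved that it fails at every budget, under every positive cap on the reference probabilities. Order two reads

$$\chi^2(q\,\|\,p)\ge\frac{(2W-1)^2}{(1-W)(3W-1)}.$$

Put $s=\alpha(n-1)+1$. The window in the abstract is

$$n+1\le s\le\sqrt2\,(n+1). \tag{4}$$

Theorem 1 proves (3) inside this window, and Theorem 4 refutes it everywhere outside. Thus Goyal's theorem for every budget extends exactly to the orders $\alpha\le1$ and $\alpha>3\sqrt2-1$. Theorem 6 shows that, above order $\sqrt2$, the violation does not vanish as the budget grows. Theorem 7 treats mixtures at order one.

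## 2 A window of valid orders

**Theorem 1.** *Suppose that $n\ge2$ and $\alpha$ satisfy (4). Then every finite reference distribution has $\ell_\alpha(W)\le D_\alpha$. Equality holds only when there is a single response.*

Condition (4) gives $1<\alpha<4$, so the task is to prove $\Lambda(W)\le M$. The following inequality controls one response. Jensen's inequality will then combine the responses.

**Lemma 2.** *Assume (4). For $0\le r<1$, define*

$$A=\frac{1-r^n}{1-r},\qquad \theta=\frac{1-r^{n+1}}{1-r^s},\qquad w=\frac{(1-r^n)(1+r)}{2(1-r^{n+1})},\qquad \tilde w=\theta w+(1-\theta)w_0.$$

*Then $1/2\le w\le\tilde w<w_0$, with $\tilde w=1/2$ exactly when $r=0$, and*

$$\Lambda(\tilde w)\le\frac{(1-r)A^\alpha}{1-r^s}. \tag{5}$$

*Proof.* At $r=0$ we have $w=\tilde w=1/2$, and both sides of (5) equal one. Otherwise write

$$r=e^{-2a},\qquad b=(n-1)a,\qquad N=(n+1)a,\qquad d=sa,\qquad \rho=r^n.$$

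Then $a\le b<N\le d\le\sqrt2N$ and $0<\theta\le1$. Also $r=e^{b-N}$ and $\rho=e^{-b-N}$. Therefore

$$2w-1=\frac{\sinh b}{\sinh N}<\frac bN=2w_0-1.$$

This proves the assertions about $w$ and $\tilde w$.

The first step rewrites (5). Put

$$\sigma=\frac{\tilde w}{1-\tilde w},\qquad B=\frac\sigma A,\qquad C=r^{n-1}B=e^{-2b}B.$$

We have $\sigma\ge w/(1-w)=A(1+r)/(1+\rho)>A$. We also have $\sigma<n$ and $A>nr^{n-1}$. Hence $0<C<1<B$. The identities $r^sB^\alpha=rC^\alpha$ and $(1-r)\sigma=B-rC$ turn (5) into

$$H(B)\le rH(C),\qquad H(x)=x^\alpha-1-\alpha(x-1).$$

Let $T$ have density $2(1-t)$ on $[0,1]$, so $\mathbb ET=1/3$ and $\mathbb ET^2=1/6$. Put $\beta=\alpha-2\in(-1,2)$. Taylor's formula gives

$$H(x)=\frac{\alpha(\alpha-1)}2(x-1)^2G(x),\qquad G(x)=\mathbb E\,(1+T(x-1))^\beta.$$

With $\Theta=(B-1)/(r(1-C))$, it follows that

$$\log\frac{H(B)}{rH(C)}=2\log\Theta+\log\frac{G(B)}{G(C)}-2a. \tag{6}$$

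We will prove the two estimates

$$\log\Theta\le\frac{d-N}{3d}\,(1-e^{-2N}), \tag{7}$$

$$\log\frac{G(B)}{G(C)}-2a\le-\frac{2N-d}{3N}\,(1-e^{-2N}). \tag{8}$$

They bound (6) by

$$\frac{d^2-2N^2}{3Nd}\,(1-e^{-2N})\le0,$$

which proves the lemma. This last inequality is the source of the constant $\sqrt2$.

*Proof of (7).* Multiply the numerator and denominator of $\Theta$ by $(1-\tilde w)(1-\rho)$. Both become affine in $\tilde w$, and they agree at $\tilde w=w$. Explicitly,

$$\Theta=\frac{P+(\tilde w-w)(2-r-\rho)}{P-(\tilde w-w)(r+\rho-2r\rho)},\qquad P=\frac{(1-r)(1-\rho)(r-\rho)}{2(1-r\rho)}.$$

Put $Q=\cosh N-\cosh b>0$. Then

$$P=\frac{e^{-N}Q\sinh b}{\sinh N},\qquad 2-r-\rho=2e^{-N}(\sinh N+Q),\qquad r+\rho-2r\rho=2e^{-N}(\sinh N-Q).$$

Since $\tilde w-w=(1-\theta)(w_0-w)$, substitution gives

$$\Theta=\frac{1+\zeta Q+\zeta\sinh N}{1+\zeta Q-\zeta\sinh N},\qquad \zeta=(1-\theta)\,\frac b{\sinh b}\cdot\frac1Q\left(\frac{\sinh N}N-\frac{\sinh b}b\right).$$

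A termwise comparison of power series bounds the last bracket by $Q/3$. Thus $0\le\zeta\le(1-\theta)/3$. If $d=N$, then $\theta=1$ and $\Theta=1$, so (7) holds.

Suppose that $d>N$. Put $y=\zeta\sinh N$ and $c=(d-N)/(3d)<1/10$. We have $1-\theta=e^{-N}\sinh(d-N)/\sinh d$. Together with $\coth x\ge1/x$, this yields

$$y\le\frac{e^{-N}}{3\,(\coth N+\coth(d-N))}\le cNe^{-N}.$$

In particular $y\le\min\{1,N\}/10$. Hence

$$\log\Theta\le\log\frac{1+y}{1-y}\le2y(1+y^2)\le2y\left(1+\frac{N^2}6\right)\le2y\,\frac{\sinh N}N\le c(1-e^{-2N}).$$

*Proof of (8).* Put $\kappa=(1-e^{-2N})/N\le2$. The definitions give

$$\beta b=3a-(2N-d). \tag{9}$$

First suppose that $\beta\le0$. The inequality $1-x\le e^{-x}$ and Jensen's inequality give $G(C)\ge e^{|\beta|(1-C)/3}$. The function $x^{|\beta|}$ is concave, and $1/(1+T(B-1))\le1-T+T/B$. Therefore

$$G(B)\le\left(\frac23+\frac1{3B}\right)^{|\beta|}\le e^{-|\beta|(1-1/B)/3}.$$

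Since $(1-C)(1-1/B)\ge0$ and $(1-e^{-2x})/x$ decreases,

$$(1-C)+(1-1/B)\ge1-C/B=1-e^{-2b}\ge\kappa b.$$

Using (9), we obtain

$$\log\frac{G(B)}{G(C)}\le\frac{\kappa\beta b}3=\kappa a-\frac{\kappa(2N-d)}3.$$

This implies (8), because $\kappa\le2$.

Now suppose that $\beta>0$. Equation (9) gives $3a>2N-d>N/2$, while (7) gives $\log\Theta\le N/5$. Thus $r\Theta<1$, which means $B+C<2$. Writing $\xi=B-1$, we get $\xi<\tanh b$. Hence $\xi^2\le b\min\{1,N\}$.

Since $\beta<2$, Jensen's inequality gives

$$G(B)\le\left(1+\frac{2\xi}3+\frac{\xi^2}6\right)^{\beta/2}\le e^{\beta\xi/3}.$$

Also $1-T+TC\ge C^T$, so $G(C)\ge C^{\beta/3}$. Consequently

$$\log\frac{G(B)}{G(C)}\le\frac\beta3\,(2b+\xi-\log(1+\xi))\le\frac{2\beta b}3+\frac{\beta b}6\min\{1,N\}.$$

The assumption $n\ge2$ gives $3a\le N$, so $\beta b\le d-N\le2N-d$. By (9), the left side of (8) is therefore at most

$$-\frac{2N-d}3\left(2-\frac12\min\{1,N\}\right).$$

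Finally, $\tanh N\le N$ implies $\kappa\le2/(1+N)\le2-\min\{1,N\}$. This proves (8). □

*Proof of Theorem 1.* With $t=w/(1-w)$, differentiation of (2) gives

$$\Lambda'(w)=\alpha(\alpha-1)\,\frac{t^{\alpha-1}(t-1)(t+1)^2}{(\alpha(t-1)+1)^2}. \tag{10}$$

For $t>1$, the logarithmic derivative of this expression in $t$ is

$$\frac{\alpha-1}t+\frac2{t+1}+\frac1{t-1}-\frac{2\alpha}{\alpha(t-1)+1}.$$

The first two terms sum to at least $\alpha/t$. The quantity $\alpha/(\alpha(t-1)+1)$ is at most $\alpha/t$ and is less than $1/(t-1)$. So the logarithmic derivative is positive. Hence $\Lambda$ is increasing and strictly convex on $[1/2,1)$.

Apply Lemma 2 at $r_i=F_{i-1}/F_i$. Write $A_i,\theta_i,w_i,\tilde w_i$, for $1\le i\le k$, for the resulting quantities. The weights $\omega_i=F_i^s-F_{i-1}^s$ are positive and sum to one. By (1) and (5),

$$M=\sum_i\omega_i\,\frac{(1-r_i)A_i^\alpha}{1-r_i^s}\ge\sum_i\omega_i\Lambda(\tilde w_i).$$

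Equation (1) also gives $W=\sum_i(F_i^{n+1}-F_{i-1}^{n+1})w_i$. Since $F_i^{n+1}\ge F_i^s$,

$$w_0-W=\sum_iF_i^{n+1}(1-r_i^{n+1})(w_0-w_i)\ge\sum_i\omega_i\theta_i(w_0-w_i)=w_0-\sum_i\omega_i\tilde w_i.$$

Thus $W\le\sum_i\omega_i\tilde w_i$. Monotonicity and convexity now give $\Lambda(W)\le M$.

If $k\ge2$, then $\tilde w_1=1/2<\tilde w_2$, so the inequality is strict. If $k=1$, both sides of (3) vanish in its second form. □

## 3 Counterexamples at every other order

A test for general convex divergences will be used here and in Section 4. Let $\phi$ be convex and continuous on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$. Define

$$D_\phi=\sum_ip_i\,\phi(q_i/p_i),\qquad \Lambda_\phi(w)=\int_0^1\phi(tx^{t-1})\,dx,\qquad t=\frac w{1-w}.$$

Assume that $\Lambda_\phi$ is continuously differentiable on $(1/2,1)$. Put

$$f(x)=nx^{n-1},\qquad g(x)=\phi''(f(x))f'(x),\qquad L=\Lambda_\phi'(w_0).$$

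**Lemma 3.**

*(a) If $g(x_0)>2L$ for some $x_0\in(0,1]$, then for every $\delta>0$ some finite reference has $\max_ip_i\le\delta$ and $D_\phi<\Lambda_\phi(W)$.*

*(b) If $\phi''$ extends continuously to $[0,n]$ and $\max_{[0,1]}g<2L$, then there is $\delta>0$ such that $D_\phi\ge\Lambda_\phi(W)$ whenever $\max_ip_i\le\delta$.*

*Proof.* A reference is a partition of $[0,1]$ into the intervals $[F_{i-1},F_i]$. For an interval $I$ with midpoint $m_I$, let $A_I$ be the mean of $f$ on $I$. Define

$$X_I=\int_I(x-m_I)f(x)\,dx,\qquad Y_I=\int_I\big(\phi(f(x))-\phi(A_I)\big)\,dx\ge0.$$

Then

$$W=w_0-\sum_IX_I,\qquad D_\phi=\Lambda_\phi(w_0)-\sum_IY_I. \tag{11}$$

We have the covariance identities

$$X_I=\frac1{2|I|}\iint_{I^2}(x-y)(f(x)-f(y))\,dx\,dy,\qquad \int_I(f-A_I)^2=\frac1{2|I|}\iint_{I^2}(f(x)-f(y))^2\,dx\,dy.$$

They give

$$0<X_I\le n(n-1)|I|^3/12. \tag{12}$$

Combined with Taylor's formula at $A_I$, they also give

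$$\frac12\inf_I\phi''(f)\,\inf_If'\le\frac{Y_I}{X_I}\le\frac12\sup_I\phi''(f)\,\sup_If'. \tag{13}$$

For (a), let $I$ shrink to $x_0$. By (13), $Y_I/X_I\to g(x_0)/2>L$. So we can fix $I$ with $|I|\le\delta$ and

$$\Lambda_\phi(w_0-X_I)>\Lambda_\phi(w_0)-Y_I.$$

Divide the rest of $[0,1]$ into intervals of length at most $\eta\le\delta$. By (11), $D_\phi\le\Lambda_\phi(w_0)-Y_I$. By (12), $W\to w_0-X_I$ as $\eta\to0$. A sufficiently small $\eta$ gives the required reference.

For (b), choose $L'$ with $\frac12\max g<L'<L$. Uniform continuity and (13) give $Y_I\le L'X_I$ for all sufficiently short intervals. Hence $D_\phi\ge\Lambda_\phi(w_0)-L'(w_0-W)$ when $\delta$ is small. By (12), $w_0-W\le n^2\delta^2/12$. Since $L'<\Lambda_\phi'(w_0)$, the lower bound is at least $\Lambda_\phi(W)$ for small $\delta$. □

**Theorem 4.** *Suppose that $n\ge2$ and $0<\alpha<\infty$ do not satisfy (4). For every $\delta>0$, some finite reference has $\max_ip_i\le\delta$ and $D_\alpha<\ell_\alpha(W)$.*

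*Proof.* Take $\phi(x)=x^\alpha/(\alpha(\alpha-1))$, or $\phi(x)=x\log x$ if $\alpha=1$. In each case $D_\phi<\Lambda_\phi(W)$ is equivalent to $D_\alpha<\ell_\alpha(W)$. Direct differentiation, as in (10), gives

$$g(x)=n^{\alpha-1}(n-1)\,x^{s-n-1},\qquad L=n^{\alpha-1}(n-1)\,\frac{(n+1)^2}{s^2}.$$

If $s<n+1$, then $g(x)\to\infty$ as $x\to0$. If $s>\sqrt2(n+1)$, then $g(1)>2L$. Lemma 3(a) applies in both cases. □

Below the window, the counterexample uses a response of low reward, as in [2]. Above the window, it uses the response of highest reward.

**Corollary 5.** *Consider (3) as a statement about all finite references, with $0<\alpha<\infty$ and $n\ge2$.*

1. *It fails at every budget exactly when $\alpha\le1$ or $\alpha>3\sqrt2-1$.*
2. *It holds at all sufficiently large budgets exactly when $1<\alpha\le\sqrt2$.*
3. *At order two it holds exactly for $n=2,3,4$.*
4. *At every order it fails for $n=2$ or for $n=5$.*

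*Proof.* The endpoints of the window decrease strictly to $1$ and $\sqrt2$. This proves the second claim. The windows for $n=2,3,4$ have union $[4/3,\,3\sqrt2-1]$, which gives the first. The third follows from $2n-1\le\sqrt2(n+1)$. For the fourth, budget two requires $\alpha\ge2$, while budget five requires $\alpha<2$. □

An explicit $\chi^2$ counterexample at $n=5$ has $475$ responses of probability $1/500$, followed by one of probability $1/20$. To check it, take $\phi(x)=x^2$, for which $L=160/9$. The last interval $I$ has midpoint $m=39/40$. Integration and the Cauchy–Schwarz inequality give

$$X_I\ge\frac53m^3|I|^3>\frac3{16000},\qquad \frac{Y_I}{X_I}\ge\frac{12X_I}{|I|^3}\ge20m^3>\frac{37}2.$$

By (12), the other intervals contribute at most $1/150000$ to $w_0-W$. The proof of Theorem 1 shows that $\Lambda$ is convex for every $\alpha>1$. Hence (11) gives

$$\Lambda(W)-M>\left(\frac{37}2-\frac{160}9\right)\frac3{16000}-\frac{160}{9\cdot150000}>10^{-5}.$$

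The gap certified in [2, Theorem 2] tends to zero with the budget. Above order $\sqrt2$ a constant gap is possible.

**Theorem 6.** *For every finite $\alpha>\sqrt2$ there is $c_\alpha>0$ with the following property. For all sufficiently large $n$, some finite reference has $\max_ip_i\le1/n$ and $\ell_\alpha(W)-D_\alpha\ge c_\alpha$.*

*Proof.* Fix $0<h<1$ and put $r=1-h/n$. Give the best response probability $h/n$, and divide $[0,r]$ into short intervals. As their lengths tend to zero,

$$1-W\to\frac{r^{n+1}}{n+1}+\frac{(1-r)(1+r^n)}2,\qquad M\to r^s\Lambda(w_0)+(1-r^n)^\alpha(1-r)^{1-\alpha}.$$

Now let $n\to\infty$. Then $n(1-W)$ and $M/\Lambda(w_0)$ tend, respectively, to

$$\mu=e^{-h}+\frac{h(1+e^{-h})}2=1+\frac{h^3}{12}+O(h^4),$$

$$\nu=e^{-\alpha h}+\alpha(1-e^{-h})^\alpha h^{1-\alpha}=1-\frac{\alpha^2(\alpha-1)}{24}h^3+O(h^4).$$

By (2), $\Lambda(W)/\Lambda(w_0)\to\mu^{1-\alpha}$. Therefore

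$$\ell_\alpha(W)-D_\alpha\to-\log\mu-\frac{\log\nu}{\alpha-1}=\frac{\alpha^2-2}{24}h^3+O(h^4).$$

Choose $h$ so that this limit is positive, and let $c_\alpha$ be half of it. □

## 4 Mixing with the reference

Return to the Kullback–Leibler divergence. Consider the policy $(1-\varepsilon)q+\varepsilon p$, where $0<\varepsilon<1$. Its divergence from $p$ is $D_\phi$ for

$$\phi(x)=\big((1-\varepsilon)x+\varepsilon\big)\log\big((1-\varepsilon)x+\varepsilon\big).$$

Mixing applies the same increasing affine map to every win rate. So $\Lambda_\phi(W)$ is the divergence of the atomless mixed policy with the same win rate. A *mixed counterexample* is a finite reference with $D_\phi<\Lambda_\phi(W)$.

**Theorem 7.**

*(a) Fix $\gamma>0$, put $\varepsilon=\gamma2^{-n}$, and let $n$ be sufficiently large in terms of $\gamma$. If $\gamma<2e^{-3}$, mixed counterexamples exist under every positive cap on $\max_ip_i$. If $\gamma>2e^{-3}$, none exists under some positive cap.*

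*(b) Put $\varepsilon=3/4$. For every $n\ge2$, there is a positive cap under which no mixed counterexample exists.*

*Proof.* Divide $\phi$ by $1-\varepsilon$ and put $c=\varepsilon/(1-\varepsilon)$. Then $g=f'/(f+c)$. Let $U$ have density $(n+1)^2x^n\log(1/x)$ on $(0,1)$. Its moments are

$$\mathbb EU^j=\left(\frac{n+1}{n+1+j}\right)^2\qquad(j>-n-1).$$

Differentiate $\Lambda_\phi$ under the integral, using $\partial_t(tx^{t-1})=\partial_x(x^t\log x)$. Integration by parts gives $L=\mathbb Eg(U)$.

For (a), write $g(x)=\frac{n-1}x\big(1-\frac c{f(x)+c}\big)$. This gives

$$0\le\frac{(n-1)(n+1)^2}{n^2}-L\le c\,\mathbb EU^{-n}=c(n+1)^2.$$

Hence

$$x_*:=\frac{n-1}{2L}=\frac{n^2}{2(n+1)^2}\big(1+O(n2^{-n})\big).$$

For $x>0$, the difference $g(x)-2L$ has the sign of $nx^{n-2}(x_*-x)-c$. Moreover,

$$\max_{0\le x\le1}nx^{n-2}(x_*-x)=\frac n{n-1}\left(\frac{n-2}{n-1}\right)^{n-2}x_*^{\,n-1}=\big(2e^{-3}+o(1)\big)2^{-n}.$$

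Since $c=(\gamma+o(1))2^{-n}$ and $g(0)=0$, the two parts of Lemma 3 prove (a).

For (b), we have $c=3$. If $n=2$, then $2/5\le g\le2/3$, so $\max g<2L$. If $n\ge3$, write $g=n(n-1)/Z$ with $Z(x)=nx+3x^{2-n}$. The function $Z$ decreases on $(0,1]$ to $n+3$. The Cauchy–Schwarz inequality gives

$$\frac L{\max g}=(n+3)\,\mathbb E\frac1{Z(U)}\ge\frac{(n+3)\big(\mathbb EU^{(n-1)/2}\big)^2}{n\,\mathbb EU^n+3\,\mathbb EU}\ge\frac{64(n+1)^3(n+3)^2}{(3n+1)^4(n+15)}.$$

The last step uses $n\,\mathbb EU^n\le(n+1)/4$ and $\mathbb EU\le(n+1)/(n+3)$. Twice the final numerator exceeds the denominator by

$$47n^5-171n^4+2166n^3+5066n^2+4043n+1137.$$

This is positive because $171^2<4\cdot47\cdot2166$. Thus $\max g<2L$, and Lemma 3(b) applies. □

## 5 Scope and verification

Theorems 1 and 4 decide every pair of an integer budget $n\ge2$ and a finite positive order, including both endpoints of the window. Theorem 1 puts no cap on the reference probabilities. Since $\Lambda$ is convex, its inequality $\Lambda(W)\le M$ also holds after $W$ and $M$ are averaged over prompts.

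Inside the window, fine partitions approach equality at $W=w_0$. The curve is not claimed to be the exact frontier at other win rates.

Theorem 7 has a narrower scope. Its caps may depend on $n$ and $\varepsilon$, and it compares the mixed policy with its own curve rather than with $\ell_1$. Whether part (b) holds without a cap is not decided here.

No proof relies on numerical computation, and none has been formalized in a proof assistant.

## 6 Prior work

The conjecture and its interpolation through real budgets are due to Beirami et al. [1]. Goyal [2] is the closest earlier work, and the case $\alpha=1$ of Theorem 4 is that paper's Theorem 2. Lemma 3(a) adapts its construction, which keeps one response, subdivides the rest, and compares the result with the tangent at $w_0$. Estimate (13) is the usual second-order estimate for a short quantization cell.

Mroueh [5] proves the upper bounds $D_\phi\le\Lambda_\phi(w_0)$ and $D_\alpha\le\ell_\alpha(w_0)$ by data processing, and gives formula (2) at integer budgets. Theorem 1 supplies a lower bound on $D_\alpha$ in terms of the actual win rate. Gui, Gârbacea and Veitch [3] compare the atomless curve at order one with the optimal policy. Huang et al. [4] and Sriraman and Block [6] use $\chi^2$ and related divergences to bound regret under an imperfect reward model, which is a different question from (3).

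## 7 Research process and AI disclosure

An AI model, Claude, produced the results and the text of this note. The proofs have not received independent expert review.
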